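# Sharp Local-to-Global Bounds for Weak Sharp Minima in Piecewise Linear Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Yen proved that the Pareto solution set of a cone-convex piecewise linear problem has the global weak sharp minimum property. We ask how large the global constant can be when the same inequality holds near the solution set with constant $\kappa$. Fix the dimension $m\ge2$ of the image space and a bound on the trade-offs between the criteria. For a 1-Lipschitz objective and a pointed ordering cone, the global constant is then at most $\exp(O(\kappa^{m/2}))$, whatever the numbers of variables, constraints and pieces. This order is attained by linear problems on polytopes in $\mathbb R^{m+1}$ whose Pareto solutions are all supported by weights between 1 and 2. Without a bound on the trade-offs, no such estimate holds for convex piecewise linear problems, even with two criteria.

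**Keywords** Piecewise linear functions · Pareto solution sets · Weak sharp minimum constants · Local-to-global estimates · Lower bounds

## 1 Introduction

Let $X$ be a normed space and $Y$ a normed space of finite dimension $m$. A *polyhedron* is an intersection of finitely many closed half-spaces. A mapping $f:X\to Y$ is *piecewise linear* iff $X$ is covered by finitely many polyhedra, on each of which $f$ agrees with a continuous affine mapping. Such a mapping is Lipschitz. Rescaling it, we assume throughout that

$$\|f(x)-f(x')\|\le\|x-x'\|\qquad\forall x,x'\in X. \tag{1}$$

Given a polyhedron $D\subset X$ and a pointed polyhedral convex cone $C\subset Y$, we study the problem

$$\text{(P)}\qquad \min{}_C\, f(x),\qquad\text{s.t.}\quad x\in D.$$

Its *Pareto solution set* $S$ consists of those $u\in D$ for which no $x\in D$ satisfies $f(u)-f(x)\in C\setminus\{0\}$. We always suppose that $S\ne\emptyset$. Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the *weak Pareto solution set* $S_w$. The problem is *convex* iff $f$ is a *$C$-function* on $D$, that is,

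$$(1-t)f(x)+tf(x')-f\big((1-t)x+tx'\big)\in C\qquad\forall x,x'\in D,\ \forall t\in[0,1].$$

Put $\rho(x):=d(f(x),f(S))$ and consider the weak sharp minimum inequality

$$d(x,S)\le\gamma\,[\rho(x)+d(x,D)]. \tag{2}$$

We call $\gamma$ a *global constant* iff (2) holds on $X$, and a *local constant* iff (2) holds on an open set containing $S$. Local constants will be denoted by $\kappa$.

Weak sharp minima of scalar programs were studied by Burke and Ferris [1]. For $S_w$, a global inequality of this type is due to Deng and Yang [2] in the linear case, and to Zheng and Yang [3] in the convex piecewise linear case. For $S$, Yang and Yen [4, Theorem 3.1] proved that a global constant exists when $f$ is a $C$-function on $X$. A uniform variant of the property was later developed by Hu, Yang and Zheng [5]. These theorems concern the existence of a constant.

For a convex scalar program in finite dimensions, more is true: an inequality valid at the feasible points near $S$ is valid at all feasible points *with the same constant*; see Burke and Deng [6]. Camacho, Cánovas and Parra [7, Theorem 4] proved a corresponding equality of moduli for multifunctions with convex graph and closed values in a reflexive space. They also showed that it can fail without convexity. Camacho, Cánovas, Gfrerer and Parra [8] expressed the Hoffman constant through local moduli for a class of piecewise convex mappings that includes the argmin mapping of a linear program. These results do not apply to (2), in which both $S$ and $f(S)$ may be nonconvex. We know of no earlier quantitative comparison of the local and global constants for Pareto solution sets.

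Our purpose is to find how much of the scalar principle can be added to the theorem of Yang and Yen. One further parameter is needed. For $M\ge1$, let

$$\Lambda_M:=\{w\in Y^*:\ \|w\|\le M,\ \langle w,c\rangle\ge\|c\|\ \ \forall c\in C\}.$$

We say that (P) has *trade-off bound* $M$ iff every $u\in S$ minimizes $\langle w,f(\cdot)\rangle$ on $D$ for some $w\in\Lambda_M$. Such a $w$ is called a *weight* for $u$. This is a uniform form of proper efficiency in the spirit of Geoffrion [9]. Every convex problem (P) has some trade-off bound, because finitely many functionals from the interior of the dual cone support all of $f(S)$; see [4, formulas (9) and (10)].

We prove that, for fixed $m\ge2$ and $M\ge2\sqrt m$, the worst global constant among convex problems with trade-off bound $M$ and local constant $\kappa$ is

$$\exp\big(\Theta(\kappa^{m/2})\big)\qquad(\kappa\to\infty).$$

As in [4], the analysis takes place mainly in the image space. We show that the scalar argument can fail at only $O(\kappa^{m/2})$ scales of $f(S)$, and then construct a polytope on which it fails at that many consecutive scales.

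Section 2 contains the upper bound. In finite dimensions it needs closedness of $f(D)+C$ but not piecewise linearity. Section 3 contains the matching construction and shows that the trade-off bound cannot be omitted.

## 2 Upper Bound for the Global Constant

### 2.1 Finite-Dimensional Convex Case

The definitions of Sect. 1 also make sense for nonpolyhedral data, which we allow in this subsection.

**Theorem 2.1** *Let $X$ be finite-dimensional and $m\ge2$. Let $D$ be closed and convex, and let $C$ be a closed pointed convex cone. Suppose that $f$ satisfies (1), that $f$ is a $C$-function on $D$, and that $f(D)+C$ is closed. If* (P) *has trade-off bound $M$ and local constant $\kappa\ge1$, then it has the global constant*

$$\gamma=(2M)^{\,c_m(M^2\kappa)^{m/2}}, \tag{3}$$

*where $c_m$ depends only on $m$.*

We need a packing estimate, for which no novelty is claimed. Sequences of this kind are the convexified packings of [10]. The use of spherical caps is familiar from polytope approximation; compare Dudley [11].

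**Lemma 2.1** *Let $d\ge1$ and $0<\varepsilon\le1$. Let $p_1,\dots,p_k\in[-1,1]^d$, and let $a_1,\dots,a_k\in\mathbb R^d$ have Euclidean norm at most 1. If $\langle a_i,p_i-p_l\rangle\ge\varepsilon$ whenever $i<l$, then $k\le\beta_d\,\varepsilon^{-(d+1)/2}$, where $\beta_d$ depends only on $d$.*

*Proof* We may take all $a_i$ to be unit vectors. Consider the caps

$$U_i:=\{z:\ \|z-p_i\|_2\le1,\ \langle a_i,z-p_i\rangle>1-\varepsilon\}\subset[-2,2]^d.$$

If $z\in U_l$ and $l>i$, then $\langle a_i,z-p_i\rangle\le1-\varepsilon$. Hence the caps are disjoint. Each contains the interior of a circular cone of height $\varepsilon$ and base radius $\sqrt\varepsilon$. Its volume is therefore at least $\omega_{d-1}\varepsilon^{(d+1)/2}/d$, where $\omega_{d-1}$ is the volume of the unit ball of $\mathbb R^{d-1}$ and $\omega_0=1$. So $\beta_d=4^dd/\omega_{d-1}$ works. □

*Proof of Theorem 2.1* For $w\in\Lambda_M$, every minimizer of $\langle w,f(\cdot)\rangle$ on $D$ is a Pareto solution. Since $\Lambda_M$ is compact, the trade-off bound implies that $S$ is closed.

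**Claim 2.1** *If $w$ is a weight for $u\in S$, then $\rho(x')\le\langle w,f(x')-f(u)\rangle$ for all $x'\in D$.*

Every point $y$ of the nonempty closed set $(f(x')-C)\cap(f(D)+C)$ satisfies

$$\|f(x')-y\|\le\langle w,f(x')-y\rangle\le\langle w,f(x')-f(u)\rangle.$$

This set is thus compact. A minimizer of $w$ on it is a minimal point of $f(D)+C$, and so belongs to $f(S)$. The claim follows.

Now fix $x\in D$ and $r>\rho(x)$. Adding a constant vector to $f$, we assume that $f(x)=0$. Choose $\bar u\in S$ with $\|f(\bar u)\|\le r$, and a weight $\bar w$ for $\bar u$. The function $N(y):=d(y,-C)$ is 1-Lipschitz and positively homogeneous, and $N(y-c)\le N(y)\le\|y\|$ for $c\in C$. For $s\ge r$, the set

$$S(s):=\{u\in S:\ N(f(u))\le s\}$$

is closed and contains $\bar u$. If $u\in S(s)$, then $f(u)=y-c$ with $\|y\|\le s$ and $c\in C$, and

$$\|c\|\le\langle\bar w,y-f(u)\rangle\le\langle\bar w,y-f(\bar u)\rangle\le2Ms.$$

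Consequently,

$$\|f(u)\|\le3Ms\qquad\forall u\in S(s). \tag{4}$$

Call $s\ge r$ a *barrier* iff every $u\in S$ with $N(f(u))=s$ has a weight $w$ such that $-\langle w,f(u)\rangle\le s/\kappa$.

**Claim 2.2** *If $s$ is a barrier, then $d(x,S)\le3M^2\kappa s$.*

We adapt the nearest-point argument of the convex theory (see [7, Lemma 2]). Let $u$ be a point of $S(s)$ nearest to $x$. Choose a weight $w$ for $u$; if $N(f(u))=s$, choose it as in the definition of a barrier. Put $h:=-\langle w,f(u)\rangle$. Since $0\in f(D)$, (4) gives $0\le h\le3M^2s$.

For $t\in\,]0,1[$, let $x_t:=(1-t)u+tx\in D$. Convexity gives $f(x_t)\in(1-t)f(u)-C$, so $\rho(x_t)\le th$ by Claim 2.1. For small $t$, the local inequality therefore provides $u_t\in S$ with $\|u_t-x_t\|\le\kappa th$. By (1),

$$N(f(u_t))\le(1-t)N(f(u))+\kappa th.$$

The right-hand side is at most $s$ for small $t$. This is clear if $N(f(u))<s$, and otherwise it follows from $\kappa h\le s$. Thus $u_t\in S(s)$, and the choice of $u$ yields

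$$\|x-u\|\le\|x-u_t\|\le(1-t)\|x-u\|+\kappa th.$$

Hence $\|x-u\|\le\kappa h\le3M^2\kappa s$.

**Claim 2.3** *Among the numbers $s_k:=(6mM)^kr$, $k=0,1,2,\dots$, at most*

$$\nu:=2m\beta_{m-1}(6mM^2\kappa)^{m/2}$$

*fail to be barriers.*

By Auerbach's lemma, $Y$ has a basis of unit vectors whose coordinate functionals have norm 1. In these coordinates $|y|_\infty\le\|y\|\le m|y|_\infty$, and the coordinate vector of any $w\in\Lambda_M$ has Euclidean norm at most $mM$.

For each $k$ such that $s_k$ is not a barrier, select $u_k\in S$ and a weight $w_k$ for it with

$$N(f(u_k))=s_k,\qquad h_k:=-\langle w_k,f(u_k)\rangle>s_k/\kappa.$$

Put $\sigma_k:=|f(u_k)|_\infty$. By (4), $s_k/m\le\sigma_k\le3Ms_k$. Let $p_k:=f(u_k)/\sigma_k$.

If $k<l$ are two such indices, then $\sigma_l\ge2\sigma_k$. Also $-\langle w_k,f(u_l)\rangle\le h_k$, because $w_k$ is a weight for $u_k$. It follows that

$$\langle-w_k,p_k-p_l\rangle\ge\frac{h_k}{\sigma_k}-\frac{h_k}{\sigma_l}\ge\frac{h_k}{2\sigma_k}\ge\frac1{6M\kappa}.$$

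Each $p_k$ lies on one of the $2m$ facets of $[-1,1]^m$. For the points on a given facet, delete the constant coordinate from $p_k$ and the same coordinate from $a_k:=-w_k/(mM)$. Lemma 2.1, with $d=m-1$ and $\varepsilon=1/(6mM^2\kappa)$, now proves the claim.

By Claim 2.3, some $s_k$ with $k\le\nu$ is a barrier. Applying Claim 2.2 and letting $r\downarrow\rho(x)$, we obtain

$$d(x,S)\le\gamma_0\,\rho(x)\quad\forall x\in D,\qquad\text{where }\gamma_0:=3M^2\kappa(6mM)^\nu.$$

For an arbitrary $x\in X$, let $x'$ be a nearest point of $D$. By (1),

$$d(x,S)\le\|x-x'\|+\gamma_0\rho(x')\le(\gamma_0+1)[\rho(x)+d(x,D)]. \tag{5}$$

Since $M,\kappa\ge1$, the number $\gamma_0+1$ is bounded by (3) for a suitable $c_m$. □

### 2.2 Piecewise Linear Case

For polyhedral data, the closedness assumption is automatic and $X$ can be arbitrary.

**Theorem 2.2** *Let* (P) *be a convex piecewise linear problem as in Sect. 1, with $m\ge2$, trade-off bound $M$ and local constant $\kappa\ge1$. Then (3) is a global constant.*

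*Proof* Let $X_0$ be the common kernel of the linear parts of the pieces of $f$ and of the functionals defining $D$ and the covering polyhedra. It is a closed subspace of finite codimension, and $f$, $D$, $S$ are invariant under translations by $X_0$.

Passing to $X/X_0$ with the quotient norm preserves (1), convexity, the trade-off bound and all three distances in (2). The quotient map is open, so $\kappa$ remains a local constant. Finally, $f(D)+C$ is a finite union of polyhedra and hence is closed. Theorem 2.1 applies. □

## 3 Sharpness of the Bound

In this section $C=\mathbb R^m_+$, $e:=(1,\dots,1)$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Norms are Euclidean unless stated otherwise.

**Theorem 3.1** *Let $m,n\ge2$ be integers, and let $f:\mathbb R^m\times\mathbb R\to\mathbb R^m$ be the projection $f(y,z)=y$. There is a polytope $D\subset\mathbb R^{m+1}$ for which* (P) *has the following properties.*

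(a) *$S=S_w\neq\emptyset$, and every Pareto solution has a weight in $[1,2]^m$. In particular, $2\sqrt m$ is a trade-off bound.*

(b) *The number $15000\,m^{5/2}n^2$ is a local constant. It is valid at every $x$ with $d(x,S)\le1/(32\sqrt m)$.*

(c) *The origin is feasible, does not belong to $S$, and satisfies $d(0,S)\ge2^{\,n^m-3}\rho(0)$. Hence every global constant is at least $2^{\,n^m-3}$.*

Throughout the proof we use the notation

$$J:=n^m-1,\qquad Q:=200mn^2,\qquad W:=2\sqrt m,\qquad A:=WQ.$$

The next lemma supplies $J$ weights and $J$ directions, the latter of length only $O(n^2)$ for fixed $m$. It uses the standard lifting to a paraboloid, which turns squared distances into inner products.

**Lemma 3.1** *There exist $w_1,\dots,w_J\in[1,2]^m$ and $q_1,\dots,q_J\in\mathbb R^m$ with $\|q_i\|\le Q$ such that*

$$\langle w_j,q_j\rangle=-1\qquad(1\le j\le J), \tag{6}$$

$$\langle w_{j+1}-6w_j,\,q_i\rangle\le0\qquad(1\le j<J,\ \ j\le i\le J). \tag{7}$$

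*Proof* The grid $\{0,\dots,n-1\}^{m-2}$ has a path with unit steps that visits each point once. (For $m=2$ the grid is a single point.) Enumerate the set

$$\{0,\dots,n-1\}^{m-2}\times\{0,\dots,n^2-1\}$$

as $(\xi_i,\tau_i)$, $i=0,\dots,J$, by taking the layers $\tau=0,1,\dots$ in order and traversing this path alternately forwards and backwards. Each step either moves $\xi$ by a unit vector or increases $\tau$ by 1. Put

$$G(j,i):=\|\xi_i-\xi_j\|^2+\tau_i-\tau_j.$$

Then $G(j,j)=0$, $G(j-1,j)=1$ and $G(j+1,j)\le1$. For $i>j$, the inequality $\|\xi_i-\xi_{j+1}\|^2\le2\|\xi_i-\xi_j\|^2+2$ and the monotonicity of $\tau$ give

$$G(j,i)\ge1,\qquad G(j+1,i)\le2G(j,i)+2\le4G(j,i). \tag{8}$$

We shall arrange that

$$\langle w_j,q_i\rangle=10\,G(j-1,i)+5\,G(j,i)-11\qquad(1\le i,j\le J). \tag{9}$$

This gives (6), and also

$$\langle w_{j+1}-6w_j,q_i\rangle=55-60\,G(j-1,i)-20\,G(j,i)+5\,G(j+1,i).$$

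For $i=j$ the right-hand side is at most $55-60+5=0$. For $i>j$ it is at most $55-60$, by (8). So (9) implies (7) as well.

To obtain (9), let $R:=n\sqrt m$ and $t_i:=\|\xi_i\|^2+\tau_i\in[0,R^2]$. Define vectors of $\mathbb R^{m-1}$ by

$$v_i:=(\xi_i,R),\qquad b_j:=\Big(-2\xi_j,\ \frac{\|\xi_j\|^2-\tau_j-11/15}{R}\Big).$$

Then $\|v_i\|\le2R$, $\|b_j\|\le3R$ and $t_i+\langle b_j,v_i\rangle=G(j,i)-11/15$. Identify $\mathbb R^{m-1}$ isometrically with $e^\perp\subset\mathbb R^m$, and set

$$w_j:=\frac32e+\frac{2b_{j-1}+b_j}{18R},\qquad q_i:=\frac{10t_i}{m}e+90Rv_i.$$

The second summand of $w_j$ has norm at most $1/2$, so $w_j\in[1,2]^m$. Moreover, $\|q_i\|\le190R^2\le Q$. Finally,

$$\langle w_j,q_i\rangle=15t_i+\langle10b_{j-1}+5b_j,v_i\rangle,$$

which is (9). □

*Proof of Theorem 3.1* Put

$$z_i:=2^J(2A)^{J-i}\quad(0\le i<J),\qquad z_J:=0.$$

Let $K\subset\mathbb R^m\times\mathbb R$ be the polyhedral cone generated by the vectors $(\pm e_l,z_0)$, $1\le l\le m$, which we assign *level* 0, and the vectors $(q_i,z_i)$, $1\le i\le J$, which we assign *level* $i$. The last coordinate is nonnegative on $K$. Also $(y,z)\in K$ whenever $z\ge z_0\|y\|_1$; in particular, $(0,1)\in K$.

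With $T:=2^{J+3}Q$ and $g_j(y):=\langle w_j,y\rangle+2^j$, define

$$H:=\{y\in\mathbb R^m:\ y\le Te,\ \ g_j(y)\ge0\ \ (1\le j\le J)\},$$

$$D:=\{(y,z)\in K:\ y\in H,\ z\le4mTz_0\}.$$

For $y\in H$, the positive parts of the coordinates sum to at most $mT$. Since $g_1(y)\ge0$ and $w_1\in[1,2]^m$, the negative parts sum to at most $2mT+2$. Hence

$$\|y\|\le\|y\|_1\le4mT\qquad\forall y\in H. \tag{10}$$

It follows that $D$ is a polytope containing the origin, and that $f(D)=H$.

If $y\in H$ and $g_j(y)=0$, then $y$ minimizes $\langle w_j,\cdot\rangle$ on $H$. If instead all $g_j(y)$ are positive, then $y-\delta e\in H$ for small $\delta>0$. Therefore

$$S=S_w=\Big\{(y,z)\in D:\ \min_jg_j(y)=0\Big\}. \tag{11}$$

In particular $0\notin S$. Since $g_1(-te)\le2-mt$, the ray $\{-te:t\ge0\}$ meets $f(S)$ at some $t\le2/m$. This proves (a), and shows that

$$\rho(0)\le2/\sqrt m=4/W. \tag{12}$$

Both (b) and (c) rest on the following claim.

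**Claim 3.1** *Let $(y,z)\in D$ and $g_j(y)\le1$. Then there is $v\in\mathbb R^m$ such that*

$$\|v\|\le2Q,\qquad\langle w_j,v\rangle\le-\tfrac12,\qquad(y+tv,z)\in K\quad\forall t\in[0,\tfrac12].$$

*If $j<J$, then in addition $z\ge2^J$.*

For $j=J$ we can take $v=q_J$, by (6) and because $(q_J,0)\in K$.

Let $j<J$. Write $(y,z)$ as a nonnegative combination of the generators of $K$, and let $\lambda$ be the sum of the coefficients of the generators of level less than $j$. The first component $q$ of any generator satisfies $\langle w_{j+1}-6w_j,q\rangle\le7A$. By (7), this inner product is nonpositive for levels at least $j$. Hence

$$7A\lambda\ge\langle w_{j+1}-6w_j,y\rangle=g_{j+1}(y)-6g_j(y)+2^{j+2}\ge2,$$

and so $\lambda\ge1/(4A)$. Averaging the generators of level less than $j$ with their coefficients, we obtain

$$(y,z)=\lambda(q,\zeta)+k,\qquad\|q\|\le Q,\quad\zeta\ge z_{j-1},\quad k\in K.$$

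In particular, $z\ge z_{j-1}/(4A)\ge2^J$.

Now put $\theta:=z_j/\zeta\le1/(2A)$ and $v:=q_j-\theta q$. Then $\|v\|\le2Q$ and $\langle w_j,v\rangle\le-1+\theta A\le-1/2$. For $t\in[0,1/2]$ we have $t\theta\le\lambda$, so

$$(y+tv,z)=(\lambda-t\theta)(q,\zeta)+t(q_j,z_j)+k\in K.$$

This proves the claim.

*Proof of* (b). Let $x=(y,z)\in D$ satisfy $\rho(x)\le1/(8W)$. Choose $j$ for which $g:=g_j(y)$ is smallest. Each $g_l$ is $W$-Lipschitz, so (11) gives

$$g\le W\rho(x)\le1/8.$$

We first move away from the constraints $y\le Te$. Let $\sigma:=2^{-J}g$ and $y':=(1-\sigma)y$. Then $y'\in H$ and

$$(y',z)=(1-\sigma)(y,z)+\sigma z\,(0,1)\in K,$$

so $(y',z)\in D$. Using $\sigma T=8Qg$ and (10), we get

$$y'\le(T-8Qg)e,\qquad\|y-y'\|\le32mQg,\qquad g_j(y')\le g+\sigma2^j\le2g.$$

Take $v$ from Claim 3.1 applied to $(y',z)$ and $j$. Along $y'+tv$, the function $g_j$ decreases at rate at least $1/2$. There is therefore a first $t\in[0,4g]\subset[0,1/2]$ at which some $g_l(y'+tv)$ vanishes. As $\|tv\|\le8Qg$, we still have $y'+tv\le Te$. By Claim 3.1 and (11), $(y'+tv,z)\in S$. Thus

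$$d(x,S)\le(32m+8)Qg\le36mA\,\rho(x)=14400\,m^{5/2}n^2\rho(x).$$

Now let $x\in\mathbb R^{m+1}$ satisfy $d(x,S)\le1/(16W)$, and let $x'$ be the nearest point of $D$. Then

$$\rho(x')\le d(x',S)\le2d(x,S)\le1/(8W).$$

The computation (5), with $\gamma_0=14400\,m^{5/2}n^2$, gives (b).

*Proof of* (c). Let $(y,z)\in S$, and choose $j$ with $g_j(y)=0$. If $j<J$, then $z\ge2^J$ by Claim 3.1. If $j=J$, then $\|y\|\ge2^J/W$. Hence $d(0,S)\ge2^J/W$, and (12) yields

$$d(0,S)\ge2^{J-2}\rho(0)=2^{\,n^m-3}\rho(0).\qquad\square$$

Since $S=S_w$ and the point in (c) is feasible, the lower bound applies equally to the weak Pareto inequalities of [2, 3]. The choice $n=2$ gives a local constant of order $m^{5/2}$, while every global constant is at least $2^{2^m-3}$.

The next example shows that the dependence on $M$ cannot be removed from Theorem 2.2.

*Example 3.1* Let $X=\mathbb R$, $D=[0,3]$, $C=\mathbb R^2_+$, and give $Y=\mathbb R^2$ the maximum norm. For $\eta\in\,]0,1[$, put

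$$f(x):=\big(\max\{1-x,\ \eta(1-x),\ x-2-\eta\},\ \eta x\big).$$

This mapping is convex and piecewise linear, it satisfies (1), and $S=[0,2]$.

For $x<0$ we have $d(x,S)=d(x,D)$. Let $x=2+t$ with $0<t\le\eta$. If $u\in[0,1]$, the second coordinate of $f(x)-f(u)$ is at least $\eta\ge t$. If $u=2-s$ with $s\in[0,1]$, then

$$f(x)-f(u)=(t-\eta s,\ \eta t+\eta s),$$

and these two coordinates sum to at least $t$. Hence $\rho(x)\ge t/2$, and 2 is a local constant for every $\eta$.

On the other hand, $d(3,S)=1$ and $\rho(3)\le\|f(3)-f(0)\|=3\eta$. Every global constant is therefore at least $1/(3\eta)$, which is unbounded as $\eta\downarrow0$.

To combine the two bounds, let $\Gamma(m,M,\kappa)$ be the supremum of the least global constant over all convex piecewise linear problems (P) that satisfy (1) and have $\dim Y=m$, trade-off bound $M$ and local constant $\kappa$.

**Theorem 3.2** *If $m\ge2$, $M\ge2\sqrt m$ and $\kappa\ge60000\,m^{5/2}$, then*

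$$\Big(\frac{\kappa}{60000\,m^{5/2}}\Big)^{m/2}-3\ \le\ \log_2\Gamma(m,M,\kappa)\ \le\ c_mM^m\log_2(2M)\,\kappa^{m/2}.$$

*The lower bound holds already for linear problems on polytopes in $\mathbb R^{m+1}$.*

*Proof* The upper bound is Theorem 2.2. For the lower bound, put $a:=(\kappa/(15000\,m^{5/2}))^{1/2}\ge2$ and apply Theorem 3.1 with $n=\lfloor a\rfloor\ge a/2$. □

The exponent $m/2$ is thus exact for every $m\ge2$. We do not claim that the dependence of the coefficients on $m$ and $M$ is optimal.

## References

1. Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM J. Control Optim. **31**, 1340–1359 (1993)
2. Deng, S., Yang, X.Q.: Weak sharp minima in multicriteria linear programming. SIAM J. Optim. **15**, 456–460 (2004)
3. Zheng, X.Y., Yang, X.Q.: Weak sharp minima for piecewise linear multiobjective optimization in normed spaces. Nonlinear Anal. **68**, 3771–3779 (2008)
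4. Yang, X.Q., Yen, N.D.: Structure and weak sharp minimum of the Pareto solution set for piecewise linear multiobjective optimization. J. Optim. Theory Appl. **147**, 113–124 (2010)
5. Hu, C., Yang, X.Q., Zheng, X.Y.: Uniform weak sharp minima for multiobjective optimization problems. SIAM J. Optim. (2024)
6. Burke, J.V., Deng, S.: Weak sharp minima revisited, Part I: basic theory. Control Cybern. **31**, 439–469 (2002)
7. Camacho, J., Cánovas, M.J., Parra, J.: From calmness to Hoffman constants for linear semi-infinite inequality systems. arXiv:2107.10000
8. Camacho, J., Cánovas, M.J., Gfrerer, H., Parra, J.: Hoffman constant of the argmin mapping in linear optimization. arXiv:2307.01034
9. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
10. Artstein, S., Milman, V., Szarek, S., Tomczak-Jaegermann, N.: On convexified packing and entropy duality. Geom. Funct. Anal. **14**, 1134–1141 (2004)
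11. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
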